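# Closed forms and computational hardness for Bayesian logistic analysis of variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The flat-prior posterior of a logistic regression model is commonly called intractable. We ask in what sense this is true. When the covariates are integers and the posterior is proper, all posterior moments are shown to be rational functions of $\pi$ with algebraic coefficients. Nevertheless, for every unsaturated hierarchical analysis of variance model, with the numbers of levels part of the input, computing a posterior mean to a requested number of digits is #P-hard. This holds for the additive two-way model, even if each cell contains a success and a failure. For the saturated models, which are one-way models, the computation takes polynomial time.

**AMS 2000 subject classifications:** Primary 62F15; secondary 62J12, 68Q17.

**Keywords and phrases:** Flat prior, logistic regression, marginal likelihood, permanent, #P-hardness, unimodular design.

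**Contents**

1. Introduction
2. Gaiotto and Okazaki's expansion
3. Main results
4. Discussion

Appendix A

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent binary responses with $\Pr(Y_j=1\mid\beta)=F(x_j^T\beta)$, where $x_j\in\mathbb R^p$ is known, $\beta\in\mathbb R^p$ is unknown, and $F(s)=e^s/(1+e^s)$. Given data $y$, put $z_j=(1-2y_j)x_j$. The likelihood and its integral are

$$L(\beta)=\prod_{j=1}^N\frac{1}{1+e^{z_j^T\beta}},\qquad c(y)=\int_{\mathbb R^p}L(\beta)\,d\beta. \tag{1}$$

Under a flat prior, the posterior is proper when $c(y)<\infty$, and its density is then $L/c(y)$. In this article $\pi$ always denotes the number.

This posterior is usually described as intractable, and is explored by Markov chain Monte Carlo (MCMC). A standard choice is the Polya-Gamma sampler of Polson, Scott and Windle (2013). Choi and Román (2017) proved that its Markov operator is trace-class in the one-way logistic analysis of variance (ANOVA) model. Wang and Roy (2018) established geometric ergodicity for general designs with a proper posterior.

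The model of Choi and Román suggests a different question, because its posterior is in fact tractable. (This has no bearing on their theorem, which concerns the Markov chain.) If group $i$ has $a_i\ge1$ successes and $a_i'\ge1$ failures, then the $F(\beta_i)$ are independent $\mathrm{Beta}(a_i,a_i')$ variables a posteriori, and

$$E[F(\beta_i)\mid y]=\frac{a_i}{a_i+a_i'},\qquad E[\beta_i\mid y]=\sum_{k=1}^{a_i-1}\frac1k-\sum_{k=1}^{a_i'-1}\frac1k. \tag{2}$$

At which ANOVA model, then, does intractability begin, and what does it consist of?

In this article, we show that it does not consist of a lack of closed forms. For every integer design with a proper posterior, the posterior moments are rational functions of $\pi$ with algebraic coefficients. In the additive two-way model, the posterior density of a cell probability $u$ is a polynomial in $u$ and $\operatorname{logit}u$ (Theorem 1). The one-way model is exceptional in two other respects. Among integer designs with an intercept, it is the only one whose posterior mean log odds are always algebraic (Theorem 2). Among hierarchical ANOVA models with arbitrary numbers of levels, it is the only one whose posterior means can be computed to a requested number of digits in polynomial time, unless every #P problem can be solved in polynomial time (Theorem 3).

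The closest statistical work that we know of gives infinite series for logit integrals (Miller, Bradlow and Dayaratna, 2006), exact marginal likelihoods for mixtures of independence models (Lin, Sturmfels and Xu, 2009), and Monte Carlo methods for integrals of rational functions (Borinsky, Sattelberger, Sturmfels and Telen, 2023). Integrals of the form (1) also occur in supersymmetric gauge theory. We borrow a finite expansion from that literature, and Theorem 1 is obtained by passing to a singular limit in it.

Our principal result is Theorem 3. Exact inference is known to be #P-hard for discrete Bayesian networks (Roth, 1996), and so is the volume of a polytope (Dyer and Frieze, 1988). In those results the hard instance is encoded in the network or in the linear constraints. Here the layout is a complete factorial, the posterior is smooth and log-concave, and the instance must be encoded in the cell counts. To our knowledge, no hardness result was previously available for these models.

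Section 2 states the propriety conditions and the expansion. The three theorems are proved in Section 3, and their scope is discussed in Section 4. The Appendix contains a proof of the expansion.

## 2. Gaiotto and Okazaki's expansion

Let $X$ and $Z$ be the $N\times p$ matrices with rows $x_j^T$ and $z_j^T$. We first recall when the posterior exists.

**Proposition 1** (Chen and Shao, 2000). *We have $c(y)<\infty$ if and only if $X$ has rank $p$ and $Z^Tb=0$ for some vector $b$ with strictly positive entries.*

Suppose that $Z$ has rank $p$. Then $\mathcal Z=\{Z^Tb:b\in(0,1)^N\}$ is open, and propriety means that $0\in\mathcal Z$. For $t\in\mathcal Z$ and a vector of offsets $o\in\mathbb R^N$, define

$$M_Z(t,o)=\int_{\mathbb R^p}e^{t^T\beta}\prod_{j=1}^N\frac1{1+e^{z_j^T\beta+o_j}}\,d\beta .$$

Since $e^{b_j\eta}/(1+e^\eta)\le e^{-\min(b_j,1-b_j)|\eta|}$, dominated convergence shows that $M_Z$ is finite and smooth on $\mathcal Z\times\mathbb R^N$.

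A *basis* is a set $B$ of $p$ row indices for which the corresponding submatrix $Z_B$ is invertible. For a basis $B$ and $k\in\mathbb Z^B$, put

$$t^B=(Z_B^T)^{-1}t,\qquad o^B_j=o_j-z_j^TZ_B^{-1}o_B,\qquad \beta_{B,k}=Z_B^{-1}\{\pi\mathrm i(2k+1_p)-o_B\}.$$

Here $o_B$ is the subvector of $o$ indexed by $B$, $1_p$ is a vector of ones, and $\mathrm i=\sqrt{-1}$.

**Proposition 2.** *Let $Z$ be an integer matrix of rank $p$, and let $d$ be a positive integer divisible by all of its nonzero $p\times p$ minors. Suppose that $t\in\mathcal Z$ and that, for every basis $B$, we have $d\,t^B_l\notin\mathbb Z$ for $l\in B$ and $o^B_j\ne0$ for $j\notin B$. Then*

$$M_Z(t,o)=\sum_B\ \sum_{k\in\{0,\dots,d-1\}^B}w_B(t)\,e^{t^T\beta_{B,k}}\prod_{j\notin B}\frac1{1+e^{z_j^T\beta_{B,k}+o_j}}, \tag{3}$$

*where*

$$w_B(t)=\frac1{|\det Z_B|}\prod_{l\in B}\frac{2\pi\mathrm i}{e^{2\pi\mathrm i d\,t^B_l}-1}.$$

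Up to a change of parameters, $M_Z$ is the sphere partition function of an abelian gauge theory. Expansions of the type (3) were proposed by Gaiotto and Okazaki (2020) and proved for abelian theories by Gaiotto, Hilburn, Redondo-Yuste, Webster and Zhou (2023). We claim no novelty for Proposition 2, but the Appendix gives an elementary proof of the exact form that we use. The point of statistical interest is $(t,o)=(0,0)$, where the individual terms of (3) are singular.

We need two more definitions. The design *has an intercept* if there is a $\beta^\circ$ with $x_j^T\beta^\circ=1$ for all $j$. An integer matrix of rank $p$ is *unimodular* if all of its nonzero $p\times p$ minors equal $\pm1$. The incidence matrix of a connected directed graph, with the column of one vertex deleted, is unimodular. It remains so when rows are repeated or negated. In particular, the additive two-way model, with log odds $\alpha_i-\gamma_j$ and one $\gamma_j$ fixed at zero, is unimodular and has an intercept.

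## 3. Main results

We begin with the closed forms.

**Theorem 1.** *Assume that $X$ has integer entries and that the posterior is proper.*

*(a) If $P$ is a polynomial of degree $r$ with rational coefficients, then $\int P(\beta)L(\beta)\,d\beta$ is a polynomial in $\pi$ of degree at most $p+r$ with algebraic coefficients. If $X$ is unimodular, this integral belongs to $\mathbb Q[\pi^2]$.*

*(b) Suppose that $X$ is unimodular and has an intercept, and let $x^T$ be one of its rows. Then the posterior density of $F(x^T\beta)$ is $Q(u,\operatorname{logit}u)/c(y)$ for $0<u<1$. Here $Q(u,\theta)$ is a polynomial with coefficients in $\mathbb Q[\pi^2]$, of degree at most $N-p-1$ in $u$ and at most $p-1$ in $\theta$.*

*Proof.* (a) Choose integer vectors $\tau$ and $h$ such that, for every basis $B$, we have $\tau^B_l\ne0$ for $l\in B$ and $h^B_j\neq0$ for $j\notin B$. This excludes finitely many hyperplanes. Proposition 2 applies to $(t,o)=(s\tau,\epsilon h)$ for small nonzero $s$ and $\epsilon$. Each term of (3) then takes the form

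$$s^{-p}\,G(\pi\mathrm i s)\,e^{-s\epsilon h_B^T\tau^B}\prod_{j\notin B}\big(1+\omega_je^{\epsilon h^B_j}\big)^{-1},$$

where $G$ is a convergent power series with rational coefficients and $\omega_j^{2d}=1$. Multiply (3) by $s^p\epsilon^{N-p}$ and compare Taylor coefficients at the origin. We find that $\int(\tau^T\beta)^rL\,d\beta/r!$ is the sum of the coefficients of $s^r\epsilon^0$ in these terms. It is therefore a polynomial in $\pi\mathrm i$ of degree at most $p+r$ over $\mathbb Q(e^{\pi\mathrm i/d})$. If $X$ is unimodular, we may take $d=1$, and taking real parts gives an element of $\mathbb Q[\pi^2]$.

No nonzero polynomial vanishes at all of the permitted $\tau$. Hence the powers $(\tau^T\beta)^r$ span the homogeneous polynomials of degree $r$ over $\mathbb Q$, and (a) follows.

(b) If $p=1$, the posterior of $F(x^T\beta)$ is a beta distribution, so let $p\ge2$. Change coordinates by an invertible $p\times p$ submatrix of $X$ with first row $x^T$. This preserves the hypotheses and $c(y)$, so we may assume that $x$ is the first unit vector.

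Write $Z=[\,v\ \ Z'\,]$. The matrix $Z'$ is unimodular, because adjoining the row $x^T$ turns its maximal minors into maximal minors of $X$, up to sign. It also satisfies the conditions of Proposition 1. The integral of $L$ over $\{\beta_1=\theta\}$ is $\Lambda(\theta)=M_{Z'}(0,\theta v)$.

For a basis $B$ of $Z'$ and $j\notin B$, write $z_j=\rho_jx+\sum_{l\in B}a_{jl}z_l$. By Cramer's rule, all of these coefficients lie in $\{0,\pm1\}$. Multiplying by $\beta^\circ$ shows that $\rho_j+\sum_la_{jl}$ is odd. Thus, with $\tau$ and $h$ chosen as above for $Z'$, formula (3) with $d=1$ becomes

$$M_{Z'}(s\tau,\theta v+\epsilon h)=\sum_B\ \prod_{l\in B}\frac{\pi e^{-s\tau^B_l(\theta v_l+\epsilon h_l)}}{\sin(\pi s\tau^B_l)}\prod_{\substack{j\notin B\\ \rho_j=0}}\frac1{1-e^{\epsilon h^B_j}}\prod_{\substack{j\notin B\\ \rho_j\ne0}}F(-\rho_j\theta-\epsilon h^B_j).$$

As before, $\Lambda(\theta)$ is the coefficient of $s^0\epsilon^0$. The coefficient of $s^0$ in the first product is a rational polynomial in $\theta$, $\pi^2$ and $\epsilon$, of degree at most $p-1$ in $\theta$. Suppose that the other two products have $n_0$ and $n_1$ factors, so that $n_0+n_1=N-p+1$. The second product has a pole of order $n_0$ in $\epsilon$, so the third is needed only up to order $\epsilon^{n_0}$. Since $F'=F(1-F)$, these Taylor coefficients are rational polynomials in $F(\theta)$ of degree at most $n_0+n_1$.

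It follows that $\Lambda(\theta)=R(F(\theta),\theta)$ for a polynomial $R$ over $\mathbb Q[\pi^2]$ with degrees at most $N-p+1$ and $p-1$. Integrability of $\Lambda$ forces $R(0,\cdot)=R(1,\cdot)=0$. Therefore $R(u,\theta)=u(1-u)Q(u,\theta)$, and the substitution $u=F(\theta)$ completes the proof. $\square$

**Remark 1.** Consider the additive $2\times2$ model. Let cell $(1,1)$ contain two successes and one failure, cells $(1,2)$ and $(2,1)$ one success each, and cell $(2,2)$ one failure. Let $\theta$ be the log odds in cell $(1,1)$. The other three cells contribute the convolution $(F*F*F)(\theta)=\frac12(\theta^2+\pi^2)F(\theta)$, so

$$Q(u,\theta)=\frac{u^2(\theta^2+\pi^2)}2,\qquad c(y)=\frac{4\pi^2+3}{18},\qquad E[\theta\mid y]=\frac{9\pi^2}{4\pi^2+3}.$$

Our next result shows that such transcendental values occur as soon as one leaves the one-way model. Let $\mathcal X$ be a finite set of integer vectors that spans $\mathbb R^p$. Call a data set *admissible* if its posterior is proper and its set of distinct covariate vectors is $\mathcal X$.

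**Theorem 2.** *Assume that $\mathcal X$ has an intercept. The following are equivalent.*

*(i) $\mathcal X$ has exactly $p$ elements, so that the model is a reparametrized one-way model.*

*(ii) $E[x^T\beta\mid y]$ is rational for all $x\in\mathcal X$ and all admissible $y$.*

*(iii) $E[x^T\beta\mid y]$ is algebraic for all $x\in\mathcal X$ and all admissible $y$.*

The following lemma recovers ratios of marginal likelihoods from posterior means. It will also be used for Theorem 3.

**Lemma 1.** *Let $y$ have a proper posterior, and let $\theta=x^T\beta$ with $x\ne0$. Form $y^+$ and $y^-$ by adding to $y$ a success and a failure at $x$, respectively. Let $\bar\theta$, $\bar\theta^+$ and $\bar\theta^-$ be the posterior means of $\theta$ under the three data sets, and put $u=E[F(\theta)\mid y]$. Then*

$$\frac{c(y^+)}{c(y)}=1-\frac{c(y^-)}{c(y)}=u=\frac{\bar\theta-\bar\theta^-}{\bar\theta^+-\bar\theta^-},\qquad \bar\theta^+-\bar\theta^-=\frac{\operatorname{Cov}(\theta,F(\theta)\mid y)}{u(1-u)}>0 .$$

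*Proof.* The new likelihoods are $LF(\theta)$ and $L\{1-F(\theta)\}$. Hence $u\bar\theta^+=E[\theta F(\theta)\mid y]$ and $\bar\theta=u\bar\theta^++(1-u)\bar\theta^-$. The covariance is positive because $F$ is strictly increasing. $\square$

*Proof of Theorem 2.* In the one-way model, propriety means that each group has a success and a failure (Choi and Román, 2017, Corollary 1). So (i) implies (ii) by (2), and clearly (ii) implies (iii).

Assume (iii). Any two admissible data sets can be enlarged, one observation at a time, to a common one. By Lemma 1, the ratio of their marginal likelihoods is algebraic. If a data set with a proper posterior uses only part of $\mathcal X$, then repeated use of $c(y)=c(y^+)+c(y^-)$ writes $c(y)$ as a sum over admissible data sets. Finally, one success and one failure at each of $p$ independent vectors give a rational $c(y)$. Thus $c(y)$ is algebraic for every data set with covariates in $\mathcal X$ and a proper posterior.

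Suppose that (i) fails, and let $x_1,\dots,x_r$ be a minimal linearly dependent subset of $\mathcal X$. Because of the intercept, $r\ge3$. Place one observation at each $x_j$, choosing the responses so that $\sum_j\lambda_jz_j=0$ for some positive integers $\lambda_j$. Extend $x_1,\dots,x_{r-1}$ to a basis of $\mathbb R^p$ within $\mathcal X$, and place a success and a failure at each added vector. The posterior is proper by Proposition 1.

Take as coordinates the $\lambda_jz_j^T\beta$ with $j<r$ and the log odds at the added vectors. Then $c(y)$ is a rational multiple of $(f_1*\cdots*f_r)(0)$, where $f_j(\eta)=F(-\eta/\lambda_j)$. We have $\int e^{s\eta}f_j(\eta)\,d\eta=\pi\lambda_j/\sin(\pi\lambda_js)$ for $0<\operatorname{Re}s<1/\lambda_j$. By Laplace inversion, $c(y)$ is a rational multiple of $\pi^{r-1}J$, where, for small $\delta>0$,

$$J=\frac1{2\pi\mathrm i}\int_{\delta+\mathrm i\mathbb R}R(w)\,dw,\qquad R(w)=\prod_{j=1}^r\frac1{\sin(\lambda_jw)}.$$

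The function $R$ has period $2\pi$ and decays exponentially as $|\operatorname{Im}w|\to\infty$. Hence $2\pi J$ is the sum of the residues of $wR(w)$ in the strip $\delta<\operatorname{Re}w<\delta+2\pi$. The poles are rational multiples of $\pi$, and the Laurent coefficients of $R$ at these points are algebraic. Therefore $c(y)=\pi^{r-2}(a+a'\pi)$ with $a$ and $a'$ algebraic. Since $c(y)>0$, $r\ge3$ and $\pi$ is transcendental, $c(y)$ is transcendental. This contradiction proves (i). $\square$

We now turn to computation. A *hierarchical model* on $K$ factors is a family $\mathcal F$ of subsets of $\{1,\dots,K\}$ that contains the singletons and is closed under taking subsets. Given numbers of levels $I_1,\dots,I_K\ge1$, there are $\prod_k I_k$ cells. The vector $\eta$ of cell log odds ranges over the space $V$ spanned by the functions that depend only on the factors in one member of $\mathcal F$. The prior is flat on $V$.

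The model is *saturated* if $\{1,\dots,K\}\in\mathcal F$. It is then the one-way model whose groups are the cells. We call a table *regular* if every cell contains a success and a failure. This is Choi and Román's propriety condition for the one-way model, and it implies propriety for every $\mathcal F$.

Let $\mathrm{MEAN}(\mathcal F)$ be the following problem. The input is a regular table with arbitrary $I_1,\dots,I_K\ge1$, a cell, and a positive integer $\ell$. The counts and $\ell$ are written in unary. The output is a rational number within $2^{-\ell}$ of the posterior mean of the log odds in that cell.

**Theorem 3.** *Fix a hierarchical model $\mathcal F$. If it is saturated, then $\mathrm{MEAN}(\mathcal F)$ can be solved in polynomial time. Otherwise, $\mathrm{MEAN}(\mathcal F)$ is #P-hard under polynomial-time Turing reductions. Both statements remain true if the log odds is replaced by the cell probability.*

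The reduction is from the permanent, $\operatorname{per}(m)=\sum_\sigma\prod_i m_{i\sigma(i)}$, where $\sigma$ ranges over permutations. Computing the permanent of a matrix of zeros and ones is #P-hard (Valiant, 1979). We first construct the tables that encode it.

Let $\mathcal F$ be unsaturated. Relabel the factors so that $\{1,\dots,r\}$ is a minimal set not in $\mathcal F$, and note that $r\geq2$. For $n\ge2$, give factors 1 and 2 the levels $0,\dots,n$, give factors $3,\dots,r$ the levels $0,1$, and give any remaining factors one level. Write the cells as $(i,j,e)$ with $e\in\{0,1\}^{r-2}$, and call those with $e\ne0$ *auxiliary*. In the additive two-way model, $r=2$ and there are no auxiliary cells.

The orthogonal complement of $V$ is the tensor product of the contrast spaces of the first $r$ factors. Hence $\eta\in V$ exactly when $\sum_e(-1)^{|e|}\eta_{ije}$ is additive in $i$ and $j$, where $|e|$ is the sum of the entries of $e$. We may therefore write

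$$\eta_{ij0}=\alpha_i-\gamma_j+\xi_{ij},\qquad \xi_{ij}=-\sum_{e\ne0}(-1)^{|e|}\eta_{ije},\qquad\gamma_0=0 .$$

We take $\beta$ to consist of $\alpha_0,\dots,\alpha_n,\gamma_1,\dots,\gamma_n$ and the auxiliary log odds.

This design has an intercept, and it is unimodular. Indeed, for each $(i,j)$, the numbers $(-1)^{|e|}\eta_{ije}$ are the increments along a path from $\gamma_j$ to $\alpha_i$. Passing to the values at the vertices of these paths is an integer change of coordinates with determinant $\pm1$. It turns the design into an incidence matrix with one column deleted, up to the signs of rows.

Let $m=(m_{ij})_{i,j=1}^n$ be an integer matrix with $n+1\le m_{ij}\le2n+2$. Put

$$m_{i0}=m_{0j}=n+2\ \ (i,j\ge1),\qquad m_{00}=2,$$

$$\nu=n(n+1),\qquad D=2n+1,\qquad T=D(\nu+2)+1.$$

Let $y^{(0)}$ be the table in which cell $(i,j,0)$ has one success in $m_{ij}$ trials and each auxiliary cell has $T$ successes and $T$ failures. Let $N$ be its number of observations, which is polynomially bounded in $n$. Form $y^{(g)}$ by adding $g$ successes to cell $(0,0,0)$. All of these tables are regular.

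**Lemma 2.** *There are rational numbers $\rho_g$, computable in time polynomial in $N$, and a constant $C\ge4^{-N}$ that depends only on $n$ and $r$, such that*

$$\sum_{0\le g<(N+1)^2}\rho_g\,c(y^{(g)})=C\operatorname{per}(m). \tag{4}$$

*Proof.* Let $Q$ be the polynomial of Theorem 1(b) for the table $y^{(0)}$ and the cell $(0,0,0)$. Then

$$c(y^{(g)})=\int_0^1u^g\,Q(u,\operatorname{logit}u)\,du. \tag{5}$$

We will locate the permanent at a pole of the Laplace transform of $\phi(\theta)=Q(F(\theta),\theta)$, and then recover it from the integrals (5).

*Step 1: the Laplace transform.* The likelihood of cell $(0,0,0)$ in $y^{(0)}$ is $F(\theta)\{1-F(\theta)\}$, where $\theta=\eta_{000}$. So $\phi(\theta)$ is the integral of the likelihood of the other cells over $\{\eta_{000}=\theta\}$.

The likelihood of the auxiliary cells is a constant $C_0$ times a probability density. Each such cell contributes the factor $\Gamma(T)^2/\Gamma(2T)\ge4^{-2T}$ to $C_0$, so $C_0\ge4^{-N}$. Under that density, the $\xi_{ij}$ are independent copies of a symmetric variable $\xi$. Its moment generating function $\mu(s)$ is holomorphic for $|\operatorname{Re}s|<T$, and is at least one for real $s$. (If $r=2$, then $\xi=0$ and $C_0=1$.) Integrating out the auxiliary log odds gives

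$$\Phi(s):=\int_{\mathbb R}e^{s\theta}\phi(\theta)\,d\theta=C_0\,\mu(s)\int_{\mathbb R^D}e^{s(\alpha_0-\gamma_0)}\prod_{(i,j)\ne(0,0)}W_{ij}(\alpha_i-\gamma_j)\,d\alpha\,d\gamma, \tag{6}$$

where $W_{ij}(x)=E[e^{x+\xi}(1+e^{x+\xi})^{-m_{ij}}]$. Convergence for $|\operatorname{Re}s|<1$ is checked in Step 2.

Put $w=e^{-|x|}$. By the symmetry of $\xi$,

$$W_{ij}(x)=w^a\,E\big[e^{a\xi}(1+we^{\xi})^{-m_{ij}}\big],\qquad a=\begin{cases}1&\text{if }x<0,\\ m_{ij}-1&\text{if }x>0.\end{cases} \tag{7}$$

Since $a+D(\nu+1)<T$, the expectation in (7) has $D(\nu+1)$ continuous derivatives in $w\in[0,1]$. Its $k$th Taylor coefficient at zero is $\binom{-m_{ij}}k\mu(a+k)$.

*Step 2: meromorphic continuation.* We use a sector decomposition, a device that goes back to Hepp (1966). Split the last integral in (6) according to the order of the $D+1$ variables $\alpha_0,\dots,\alpha_n,\gamma_0,\dots,\gamma_n$. Fix an order. For $1\le l\le D$, let $S_l$ consist of the $l$ largest variables, and let $-\log q_l$ be the gap between the $l$th and the $(l+1)$st largest. Put

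$$\chi_l=I(\alpha_0\in S_l)-I(\gamma_0\in S_l).$$

Let $\kappa_l$ be the sum of the exponents $a$ in (7) over the pairs $(i,j)\ne(0,0)$ for which exactly one of $\alpha_i,\gamma_j$ lies in $S_l$. There is always such a pair, so $\kappa_l\ge1$.

Each $e^{-|\alpha_i-\gamma_j|}$ is the product of the $q_l$ for which $S_l$ separates $\alpha_i$ from $\gamma_j$. Hence the contribution of this order is

$$\int_{(0,1)^D}H(q)\prod_{l=1}^Dq_l^{\kappa_l-s\chi_l-1}\,dq, \tag{8}$$

where $H$ is the product of the expectations in (7). It has $D(\nu+1)$ continuous derivatives on $[0,1]^D$. In particular, (8) converges for $|\operatorname{Re}s|<1$.

Apply Taylor's formula of degree $\nu$, with integral remainder, to $H$ in each variable. This writes (8) as a finite sum of terms

$$\Psi(s)\prod_{l\in\mathcal L}\frac1{\kappa_l+k_l-s\chi_l},\qquad \mathcal L\subseteq\{1,\dots,D\},\quad0\le k_l\le\nu .$$

Here $\Psi$ is an integral over the variables outside $\mathcal L$. Each of these carries an extra factor $q_l^{\nu+1}$, so $\Psi$ is holomorphic for $|\operatorname{Re}s|<\nu+1$. When $\mathcal L=\{1,\dots,D\}$, $\Psi$ is the Taylor coefficient of $\prod_lq_l^{k_l}$ in $H$.

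Thus (8) continues meromorphically, with a pole of order at most $D$ at $s=\nu$. The coefficient of $(\nu-s)^{-D}$ vanishes unless

$$\chi_l=1\quad\text{and}\quad\kappa_l\le\nu\qquad\text{for all }l. \tag{9}$$

When (9) holds, this coefficient equals the Taylor coefficient of $\prod_lq_l^{\nu}$ in $H(q)\prod_lq_l^{\kappa_l}=\prod W_{ij}$.

*Step 3: the permanent.* The first condition in (9) says that $\alpha_0$ is the largest variable and $\gamma_0$ is the smallest. In that case, put $\mathcal I=\{i\ge1:\alpha_i\in S_l\}$ and $\mathcal J=\{j\ge1:\gamma_j\in S_l\}$. With $i$ and $j$ ranging over $1,\dots,n$,

$$\begin{aligned}\kappa_l&=(n+1)(n-|\mathcal J|)+(n+1)|\mathcal I|+(n-|\mathcal I|)|\mathcal J|+\sum_{i\in\mathcal I,\,j\notin\mathcal J}(m_{ij}-1)\\&=\nu+|\mathcal I|-|\mathcal J|+\sum_{i\in\mathcal I,\,j\notin\mathcal J}m_{ij}.\end{aligned}$$

Since $m_{ij}\ge n+1$, we have $\kappa_l\le\nu$ if and only if the last sum is empty. Therefore (9) holds exactly for the $(n!)^2$ orders in which

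$$\alpha_0>\gamma_j>\alpha_i>\gamma_0\qquad\text{for all }i,j\ge1 .$$

In such an order, $\prod_lq_l^\nu=e^{-\nu(\alpha_0-\gamma_0)}$. Expand each expectation in (7), and let $k_{ij}\ge0$ index the term chosen from $W_{ij}$. Matching the exponents of $\alpha_0$ and $\gamma_0$ gives

$$\sum_{j=1}^n(n+1+k_{0j})=\sum_{i=1}^n(n+1+k_{i0})=\nu,$$

so all $k_{0j}$ and $k_{i0}$ vanish. Matching the exponents of the other variables gives

$$\sum_{j=1}^n(1+k_{ij})=n+1\quad(i\geq1),\qquad\sum_{i=1}^n(1+k_{ij})=n+1\quad(j\geq1).$$

Thus $(k_{ij})_{i,j\ge1}$ is a permutation matrix. Summing over these matrices and over the orders, we obtain

$$\lim_{s\to\nu}(\nu-s)^D\,\Phi(s)=(-1)^nC\operatorname{per}(m), \tag{10}$$

where $C=C_0\,(n!)^2\mu(\nu)\,\mu(n+1)^{2n}\mu(1)^{n^2-n}\mu(2)^n\ge4^{-N}$. This constant does not depend on $m$.

*Step 4: a rational linear system.* Define polynomials $A_j$, monic of degree $j$, by

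$$\sum_{j\ge0}A_j(\theta)\frac{s^j}{j!}=e^{s\theta}\,\frac{\sin\pi s}{\pi s}.$$

By Theorem 1(b), $Q(u,\theta)=\sum_{j,l=0}^Na_{jl}A_j(\theta)u^l$ for some real numbers $a_{jl}$. As $\theta\to\infty$, we can expand $F(\theta)^l=(1+e^{-\theta})^{-l}$ in powers of $e^{-\theta}$. The coefficient of $e^{-\nu\theta}$ in $\phi(\theta)$ is then the polynomial

$$R_\nu(\theta)=\sum_{j,l}a_{jl}\binom{-l}\nu A_j(\theta).$$

In $\Phi$, the integral over $\theta<0$ is holomorphic for $\operatorname{Re}s>0$, because $\phi$ grows at most polynomially. On $\theta>0$, the terms with $e^{-k\theta}$, $k<\nu$, give poles only at $s=k$. The remainder after the term with $e^{-\nu\theta}$ gives a function holomorphic for $\operatorname{Re}s<\nu+1$. So the pole at $\nu$ comes from $R_\nu$ alone. Since $\int_0^\infty\theta^je^{(s-\nu)\theta}d\theta=j!\,(\nu-s)^{-j-1}$, equation (10) shows that $R_\nu$ has degree $2n$ and that

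$$C\operatorname{per}(m)=(-1)^n(2n)!\sum_{l=0}^N\binom{-l}\nu a_{2n,l}. \tag{11}$$

It remains to express the $a_{jl}$ through the integrals (5). For $|s|<1$, the beta integral gives

$$\frac{\sin\pi s}{\pi s}\int_0^1u^{l+s}(1-u)^{-s}\,du=\frac{(s+1)\cdots(s+l)}{(l+1)!}.$$

Hence $\sigma_{jl}:=\int_0^1u^lA_j(\operatorname{logit}u)\,du$ is the $j$th derivative at zero of the right side. It is a rational number computable in polynomial time. Now (5) becomes the square system

$$c(y^{(g)})=\sum_{j,l=0}^N\sigma_{j,l+g}\,a_{jl},\qquad0\le g<(N+1)^2. \tag{12}$$

We claim that this system is nonsingular. Otherwise, a nonzero polynomial $\tilde Q$, of degree at most $N$ in each variable, would make $f(u)=\tilde Q(u,\operatorname{logit}u)$ orthogonal on $(0,1)$ to all polynomials of degree less than $(N+1)^2$. The function $(1+e^\theta)^Nf(F(\theta))$ is a nontrivial linear combination of the $(N+1)^2$ functions $\theta^je^{l\theta}$ with $0\le j,l\le N$. By Rolle's theorem, applied repeatedly after dividing by an exponential, it has fewer than $(N+1)^2$ real zeros. Let $P$ be a polynomial whose roots are simple and are exactly the points where $f$ changes sign. Then $\deg P<(N+1)^2$ and $\int_0^1Pf\ne0$, a contradiction.

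The rational matrix in (12) can thus be inverted in polynomial time. Substituting the solution into (11) yields (4). $\square$

*Proof of Theorem 3.* The saturated case follows from (2). Let $\mathcal F$ be unsaturated, and suppose that we have an oracle for $\mathrm{MEAN}(\mathcal F)$. We work with the layout constructed above.

We first check that Lemma 1 loses only polynomially many digits. Let $y$ be a regular table with $N'$ observations, let $\theta$ be the log odds in a given cell, and put $\delta=e^{-(p+1)N'}$. Take as coordinates $p$ linearly independent cell log odds, with $\beta_1=\theta$. By unimodularity, the Jacobian is one and the design has entries in $\{0,\pm1\}$. Hence $L\ge\delta$ on $[0,1]^p$. Regularity gives $L\le\prod_lF'(\beta_l)$ everywhere. It follows that

$$\delta\le c(y)\le1,\qquad|E[\theta\mid y]|\le2/\delta,$$

and that the posterior density of $\theta$ is at least $\delta$ on $[0,1]$. Since $F'>1/6$ on that interval,

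$$\operatorname{Cov}(\theta,F(\theta)\mid y)\ge\frac{\delta^2}2\int_0^1\!\!\int_0^1(\theta-\theta')\{F(\theta)-F(\theta')\}\,d\theta\,d\theta'\ge\frac{\delta^2}{72}.$$

By Lemma 1, three oracle calls with precision parameter $O(\ell+pN')$ give both ratios $c(y^\pm)/c(y)$ to within $2^{-\ell}$. An oracle for the posterior mean of the cell probability gives these ratios directly, so the rest of the proof covers both versions of the problem.

Let $y^*$ have one success and one failure in every cell. Each $y^{(g)}$ is reached from $y^*$ by adding polynomially many observations, and all intermediate tables are regular. Thus $c(y^{(g)})/c(y^*)$ is a product of polynomially many ratios of the kind just computed, each lying in $(0,1)$. By Lemma 2, we can compute

$$U(m)=C\operatorname{per}(m)/c(y^*)$$

to within $2^{-\ell}$ in time polynomial in $n+\ell$.

Let $\mathbf J$ be the $n\times n$ matrix of ones, and put $m^*=(n+1)\mathbf J$. Neither $C$ nor $y^*$ depends on $m$, so

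$$\operatorname{per}(m)=n!\,(n+1)^n\,\frac{U(m)}{U(m^*)}.$$

Here $U(m^*)\ge4^{-N}$ and $U(m)/U(m^*)\le2^n$. A polynomially large $\ell$ therefore determines the integer $\operatorname{per}(m)$.

Finally, let $A$ be any $n\times n$ matrix of zeros and ones. The function $\operatorname{per}(A+t\mathbf J)$ is a polynomial of degree $n$ in $t$, and we have shown how to evaluate it at $t=n+1,\dots,2n+1$. Interpolation gives its value at $t=0$, which is $\operatorname{per}(A)$. $\square$

## 4. Discussion

We have shown that, among hierarchical logistic ANOVA models with a flat prior, intractability begins immediately after the one-way model. Closed forms continue to exist, but their evaluation is #P-hard. The impropriety of the prior is not responsible for this. The posteriors of regular tables are exactly those that arise from arbitrary tables under the proper conjugate prior proportional to the product of $F'(\eta)$ over the cells, so Theorem 3 applies to that prior as well.

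Theorem 3 is a worst-case statement about algorithms whose cost is polynomial in $\log(1/\varepsilon)$, where $\varepsilon$ is the error. It says nothing against Monte Carlo methods, whose cost grows like a power of $1/\varepsilon$. For small designs, Theorem 1 complements those methods. The sum (3) has at most $(dN)^p$ terms, and it yields exact values against which MCMC estimates and their standard errors can be checked.

Our proofs have two limitations. Proposition 2 uses integer relations among the covariate vectors and the rationality of the integrand in $e^{\beta_1},\dots,e^{\beta_p}$, so it does not cover general real covariates or normal priors. Also, Lemma 2 stores the matrix in the cell sizes, which must therefore be unequal. We do not know whether the additive two-way model remains #P-hard when all cells have the same number of observations.

## Appendix A

*Proof of Proposition 2.* We use induction on $N$, with $d$ fixed. Let $S_Z(t,o)$ denote the right side of (3). If $N=p$, there is one basis $B$, and the substitution $\eta=Z\beta+o$ gives

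$$M_Z(t,o)=\frac1{|\det Z|}\prod_{l\in B}\frac{\pi e^{-t^B_lo_l}}{\sin\pi t^B_l}.$$

Summing the geometric series over $k$ shows that this equals $S_Z(t,o)$.

Let $N>p$. Express a row outside some basis in terms of that basis, and clear denominators. This gives a nonzero $\lambda\in\mathbb Z^N$ with $Z^T\lambda=0$. By the hypothesis on $o$, we have $\lambda^To\ne0$. Put $v_j(\beta)=-e^{z_j^T\beta+o_j}$ and $v^a=\prod_jv_j^{a_j}$. Then $v^{-\lambda}=\pm e^{-\lambda^To}$ is a constant different from one.

By continuity, we may assume that $t=Z^Tb$, where $b\in(0,1)^N$ and $1,b_1,\dots,b_N$ are linearly independent over $\mathbb Q$. As $s$ runs from 0 to 1, the vector $b+s\lambda$ has an integer coordinate at finitely many times $s_q\in(0,1)$. At each such time exactly one coordinate, say the $j_q$th, is an integer. Let $a^{(q)}=\lfloor b+s_q\lambda\rfloor$, with the floor taken coordinatewise.

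The vector $\lfloor b+s\lambda\rfloor$ moves from $0$ to $\lambda$ by unit steps at the times $s_q$. Summing the corresponding increments of $v^{-\lfloor b+s\lambda\rfloor}$ gives

$$v^{-\lambda}-1=\sum_q\operatorname{sign}(\lambda_{j_q})\,v^{-a^{(q)}}(1-v_{j_q}).$$

Put $t_q=t-Z^Ta^{(q)}$. It follows that there are constants $C_q$ such that

$$e^{t^T\beta}=\sum_qC_q\,e^{t_q^T\beta}\{1-v_{j_q}(\beta)\}\qquad\text{for all }\beta\in\mathbb C^p. \tag{13}$$

Let $Z^{(q)}$ and $o^{(q)}$ be obtained by deleting row $j_q$. The matrix $Z^{(q)}$ has rank $p$, because $\lambda_{j_q}\ne0$. Moreover, $t_q=Z^T(b+s_q\lambda-a^{(q)})$, and the vector in parentheses has $j_q$th coordinate zero and all others in $(0,1)$. So $t_q$ lies in the set $\mathcal Z$ associated with $Z^{(q)}$. Since $t-t_q$ and $dZ_B^{-1}$ have integer entries, $w_B(t_q)=w_B(t)$ for every basis $B$, and the hypotheses of the proposition hold for $(Z^{(q)},t_q,o^{(q)})$.

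Inserting (13) into the integral gives

$$M_Z(t,o)=\sum_qC_q\,M_{Z^{(q)}}(t_q,o^{(q)}).$$

Now insert (13), with $\beta=\beta_{B,k}$, into $S_Z(t,o)$. If $j_q\in B$, then $v_{j_q}(\beta_{B,k})=1$ and the corresponding term vanishes. If $j_q\notin B$, then $B$ is a basis of $Z^{(q)}$, and $1-v_{j_q}$ cancels the $j_q$th factor of the product. Therefore

$$S_Z(t,o)=\sum_qC_q\,S_{Z^{(q)}}(t_q,o^{(q)}),$$

and the induction hypothesis completes the proof. $\square$

## References

Borinsky, M., Sattelberger, A.-L., Sturmfels, B. and Telen, S. (2023). Bayesian integrals on toric varieties. *SIAM Journal on Applied Algebra and Geometry*, **7** 77–103.

Chen, M.-H. and Shao, Q.-M. (2000). Propriety of posterior distribution for dichotomous quantal response models. *Proceedings of the American Mathematical Society*, **129** 293–302.

Choi, H. M. and Román, J. C. (2017). Analysis of Polya-Gamma Gibbs sampler for Bayesian logistic analysis of variance. *Electronic Journal of Statistics*, **11** 326–337.

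Dyer, M. E. and Frieze, A. M. (1988). On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, **17** 967–974.

Gaiotto, D., Hilburn, J., Redondo-Yuste, J., Webster, B. and Zhou, Z. (2023). Twisted traces on abelian quantum Higgs and Coulomb branches. arXiv:2308.15198.

Gaiotto, D. and Okazaki, T. (2020). Sphere correlation functions and Verma modules. *Journal of High Energy Physics*, **2020**(2) 133.

Hepp, K. (1966). Proof of the Bogoliubov-Parasiuk theorem on renormalization. *Communications in Mathematical Physics*, **2** 301–326.

Lin, S., Sturmfels, B. and Xu, Z. (2009). Marginal likelihood integrals for mixtures of independence models. *Journal of Machine Learning Research*, **10** 1611–1631.

Miller, S. J., Bradlow, E. T. and Dayaratna, K. (2006). Closed-form Bayesian inferences for the logit model via polynomial expansions. *Quantitative Marketing and Economics*, **4** 173–206.

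Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Polya-Gamma latent variables. *Journal of the American Statistical Association*, **108** 1339–1349.

Roth, D. (1996). On the hardness of approximate reasoning. *Artificial Intelligence*, **82** 273–302.

Valiant, L. G. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, **8** 189–201.

Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electronic Journal of Statistics*, **12** 3295–3311.
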